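\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage[colorlinks,linkcolor=blue,anchorcolor=blue,citecolor=blue]{hyperref}
\usepackage[hmargin=1.2in,vmargin=1.2in]{geometry}

\title[Long Singleton-Optimal LRCs]{Singleton-Optimal Locally Repairable Codes of Length $\Omega(q^{1+9/(4d)})$ for Fixed Distance $d\ge 5$ and Fixed Locality $r\ge d-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{open}{Open Problem}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mT}{\mathcal{T}}
\DeclareMathOperator{\Nrd}{Nrd}
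\DeclareMathOperator{\Trd}{Trd}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\End}{End}

\begin{document}

\begin{abstract}
We give a new lower bound on the maximum length of a $q$-ary linear locally repairable code that meets the Singleton-type bound. For fixed minimum distance $d\ge5$ and fixed locality $r\ge d-1$, greedy and random constructions give length $\Omega(q^{1+1/\lfloor (d-3)/2\rfloor})$, which is about $q^{1+2/d}$. For large $d$ this has, to our knowledge, been improved only by logarithmic factors.

In the same range of parameters we construct Singleton-optimal codes of length $\Omega(q^{1+9/(4d-7)})$ over every sufficiently large finite field. Our precise exponent exceeds the greedy one for every $d\ge15$, and it is the best that we know of for every $d\ge17$. The length need not be divisible by $r+1$: up to our bound, we obtain every length in every residue class modulo $r+1$ in which long Singleton-optimal codes can exist. The evaluation points are assigned to recovery sets through an unbalanced bipartite graph of large girth, which comes from a unitary group over a skew polynomial ring.
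\end{abstract}

\maketitle

\section{Introduction}
A code has locality $r$ if each of its coordinates can be computed from at most $r$ others. Such locally repairable codes let a distributed storage system rebuild one failed node by reading only a few nodes, while the minimum distance measures how many simultaneous failures it survives. All codes in this paper are linear. We write $[n,k,d;r]$ for a code of length $n$, dimension $k$, minimum distance $d$ and locality $r$. Gopalan et al.\ \cite{GHSY12} proved the Singleton-type bound
\begin{equation}\label{eq:1}
d\le n-k-\left\lceil\frac kr\right\rceil+2,
\end{equation}
and a code for which equality holds is called Singleton-optimal.

The codes of Tamo and Barg \cite{TB14} are Singleton-optimal and have length up to about $q$, like Reed--Solomon codes. Guruswami, Xing and Yuan \cite{GXY19} discovered that locality allows lengths that are super-linear in $q$, and asked how long a Singleton-optimal code can be. Their codes are found by a greedy search. For a few small distances algebraic constructions do better. For large distances the exponent given by the greedy search has stood since 2018. We show that it is not the true exponent.

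\subsection{Known results}
For fixed $d\ge5$ and $r$, the length of a Singleton-optimal code is at most a power of $q$ with exponent $3+O(1/d)$. This was proved in \cite{GXY19}. Liu, Wu, Xing and Yuan \cite{LWXY} sharpened the bound in many cases, and treated codes for which $r+1$ need not divide $n$ and recovery sets need not be disjoint. They also found that the answer depends strongly on the residue of $k$ modulo $r$.

\begin{prop}[see {\cite[Theorem 3.13]{LWXY}}]\label{prop:1.1}
Suppose that there is a Singleton-optimal $[n,k,d;r]$-locally repairable code with $k>r$ and $n\ge2(r+1)$. Let $k\equiv -s\pmod r$ with $0\le s\le r-1$. If $s+2<d<r+2$, then
\[
n<n_0(d,r):=\frac{(d+r)(r-1+(d-2)r)}{r-d+2}.
\]
\end{prop}

In the other direction, the following general bound is known. Throughout the paper we put $t=\lfloor (d-1)/2\rfloor$ whenever a distance $d$ is given.

\begin{prop}[see \cite{GXY19,XY18}]\label{prop:1.2}
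Fix $d\ge5$ and $r\ge d-1$. For all sufficiently large $q$ there is a $q$-ary Singleton-optimal $[n,k,d;r]$-locally repairable code with $n=\Omega\big(q^{1+1/(t-1)}\big)$.
\end{prop}

For $d=5,6$ the length can be $\Omega(q^2)$ \cite{GXY19,Jin19,XY18}, and for $d=7,8$ it can be $q^{2-o(1)}$ \cite{XY18}. Xing and Yuan \cite{XY18} showed that a parity-check matrix of Vandermonde type gives a Singleton-optimal code exactly when an associated hypergraph has no short cycles. Through this criterion, the hypergraphs of Haymaker, Tait and Timmons \cite{HTT24} improve Proposition~\ref{prop:1.2} for $9\le d\le12$. Hypergraphs built from generalized hexagons and octagons, as in the work of Parvatov \cite{Par26}, reach $d\le16$; see Remark~\ref{rmk:polygons}. Thick finite generalized polygons of larger girth do not exist \cite{FH64}. For $d\ge17$ the best bound that we know of improves Proposition~\ref{prop:1.2} only by the factor $(\log q)^{1/(t-1)}$ \cite{XY18,ST20}.

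\subsection{Our results and comparison}
For an integer $t\ge1$ put
\begin{equation}\label{eq:2}
e(t)=\left\lceil\frac{8t-5}{3}\right\rceil=3t-2-\left\lfloor\frac{t-1}{3}\right\rfloor .
\end{equation}
Given $d$ and $r\ge d-1$, we call an integer $n$ \emph{admissible} if $n\equiv -j\pmod{r+1}$ for some $0\le j\le r+1-d$. Every multiple of $r+1$ is admissible.

\begin{theorem}\label{thm:1.3}
Let $d\ge5$ and $r\ge d-1$. Put $t=\lfloor(d-1)/2\rfloor$ and $e=e(t)$. Let $q\ge(8r)^{e+1}$ be a prime power, and put
\[
n_1(q,d,r)=\frac{q}{16}\left(\frac{q}{8r}\right)^{3/e}.
\]
\begin{itemize}
\item[{\rm(i)}] For every admissible $n$ with $2(r+1)\le n\le n_1(q,d,r)$, there is a $q$-ary Singleton-optimal $[n,k,d;r]$-locally repairable code with disjoint recovery sets.
\item[{\rm(ii)}] If $n_0(d,r)\le n\le n_1(q,d,r)$, then a $q$-ary Singleton-optimal code of length $n$, minimum distance $d$ and locality $r$ exists if and only if $n$ is admissible.
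\item[{\rm(iii)}] For fixed $d$ and $r$, the maximum length of such a code is $\Omega(q^{1+3/e})$. Moreover $3/e\ge 9/(4d-7)$.
\end{itemize}
\end{theorem}

By \eqref{eq:2}, we have $3/e(t)>1/(t-1)$ exactly when $t\ge7$, that is, when $d\ge15$. For $d\le16$ the constructions mentioned above are stronger than ours, so the new range is $d\ge17$. Table~I lists some exponents.

\begin{center}
{\footnotesize
Table I\\ Exponent of $q$ in the length, for fixed $d$ and fixed $r\ge d-1$\\ \smallskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|c|}\hline\hline
$d$ & $17,18$ & $19,20$ & $21,22$ & $27,28$ & $d\to\infty$\\ \hline
\cite{GXY19,XY18,ST20} & $1+\frac17$ & $1+\frac18$ & $1+\frac19$ & $1+\frac1{12}$ & $1+\frac{2+o(1)}{d}$\\ \hline
Theorem \ref{thm:1.3} & $1+\frac3{20}$ & $1+\frac3{23}$ & $1+\frac3{25}$ & $1+\frac1{11}$ & $1+\frac{9/4+o(1)}{d}$\\ \hline\hline
\end{tabular}}
\end{center}
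\medskip

Parts (i) and (ii) allow $d$ and $r$ to grow with $q$, as long as $q\ge(8r)^{e+1}$. In this range the length loses only a factor $r^{3/e}$ as $r$ grows, whereas the random construction of \cite[Theorem 4.3]{XY18} loses a factor $(r+1)^{1+2/(t-1)}$.

Theorem~\ref{thm:1.3} is deduced from the following statement on graphs.

\begin{theorem}\label{thm:1.4}
For every prime power $u$ and every integer $t\ge1$ there is a simple bipartite graph of girth at least $2t+2$ in which every left vertex has degree $u^3+1$, every right vertex has degree $u+1$, and the number of left vertices is positive and at most $(u^2+u+1)u^{e(t)-1}$.
\end{theorem}

We explain where the ingredients come from. Congruence quotients of trees have been a source of graphs of large girth since \cite{LPS88,Mor94}. Our tree is the Bruhat--Tits tree of a unitary group in three variables \cite{Tits79}, whose arithmetic quotients were studied in \cite{BFG15,EFMP23}. Groups that act transitively on buildings were obtained from skew polynomials in \cite{CS98}. The girth is controlled by the reduced norm of $\delta-1$, where $\delta\ne1$ is a unitary element of a division algebra. A determinant estimate of this kind underlies the recent regular graphs with girth constants $3/2$ and $8/5$; see \cite{G1,G2} and the work credited there. We do not claim that estimate as new.

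Those regular graphs do not improve Proposition~\ref{prop:1.2} for large $d$. Used as an incidence graph, a $\Delta$-regular bipartite graph on $N$ vertices of girth $c\log_{\Delta-1}N$ leads to length about $q^{1+c/d}$, and the Moore bound forces $c\le2+o(1)$. The gain here comes from three further points. The graph is unbalanced, and its side of large degree carries the evaluation points. Its size and girth are bounded uniformly in the degree. Finally, it is cut down to recovery sets of size $r+1$ with almost no loss in the degrees of the evaluation points.

We do not determine the maximum length, and we obtain no Singleton-optimal codes with $r<d-1$. Xing and Yuan \cite{XY18} showed that the Vandermonde construction cannot exceed $O(q^{1+2/t})$. They conjectured that every Singleton-optimal code has length at most $q^{1+O(1/d)}$. Our result is consistent with this conjecture, and shows that the constant in its exponent is at least $9/4$.

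\begin{open}
For large fixed $d$ and fixed $r\ge d-1$, are there Singleton-optimal codes of length $\Omega(q^{1+c/d})$ with an absolute constant $c>9/4$? Can $c$ be taken arbitrarily close to $4$?
\end{open}

\subsection{Organization of the paper}
Section~2 recalls the passage from graphs to codes and some facts on skew polynomials. Section~3 constructs the graphs and proves Theorem~\ref{thm:1.4}. Section~4 constructs the codes and proves Theorem~\ref{thm:1.3}.

\section{Preliminaries}
\subsection{Locally repairable codes and incidence graphs}
\begin{defn}{\rm
A linear code $\mC\subseteq\F_q^n$ has locality $r$ if every coordinate lies in the support of a codeword of $\mC^\perp$ of weight at most $r+1$. These supports are called recovery sets. The code has disjoint recovery sets if some of them partition the coordinates.}
\end{defn}

The girth of a graph is the length of its shortest cycle. The incidence graph of subsets $A_1,\dots,A_m$ of $\F_q$ has left vertex set $\F_q$ and right vertex set $\{1,\dots,m\}$, with $a$ joined to $i$ when $a\in A_i$. The following construction was used in \cite{Jin19,XY18}.
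\medskip

\noindent\fbox{\begin{minipage}{0.96\textwidth}
The code $\mC(A_1,\dots,A_m)$ has length $n=\sum_i|A_i|$. It consists of the vectors $(c_{i,a})_{1\le i\le m,\ a\in A_i}$ over $\F_q$ such that
\begin{equation}\label{eq:3}
\sum_{a\in A_i}c_{i,a}=0\quad(1\le i\le m),\qquad
\sum_{i=1}^m\sum_{a\in A_i}c_{i,a}a^j=0\quad(1\le j\le d-2).
\end{equation}
\end{minipage}}
\medskip

The next lemma is the sufficiency part of the criterion in \cite[Theorem 3.1]{XY18}. We include a proof because our sets may have different sizes.

\begin{lemma}\label{lem:2.1}
If the incidence graph of $A_1,\dots,A_m$ has no cycle of length less than $d$, then every nonzero codeword of $\mC(A_1,\dots,A_m)$ has weight at least $d$.
\end{lemma}
\begin{proof}
Suppose that $(c_{i,a})$ is a nonzero codeword of weight at most $d-1$. Put $y_a=\sum_{i:\,a\in A_i}c_{i,a}$. By \eqref{eq:3} we have $\sum_a y_aa^j=0$ for $0\le j\le d-2$, where the case $j=0$ is the sum of the first $m$ equations. At most $d-1$ of the $y_a$ are nonzero, so all of them vanish by the Vandermonde determinant.

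Regard the support of the codeword as a set of edges of the incidence graph. The entries sum to zero at every vertex, so no vertex lies on exactly one of these edges. Hence they contain a cycle. Its length is at most $d-1$, a contradiction.
\end{proof}

\subsection{Skew polynomials}
We refer to \cite[Chapter 1]{Jac96} for the standard facts in this subsection. Let $u$ be a prime power, unrelated to $q$. Put $L=\F_{u^3}$ and $\sigma(a)=a^u$. We write $\Nm$ and $\Tr$ for the norm and trace with respect to $\sigma$. Let
\[
R=L[x,x^{-1}],\qquad xa=\sigma(a)x\quad(a\in L),
\]
be the ring of skew Laurent polynomials. It is a domain in which every right ideal is principal. Its center is $Z=\F_u[z,z^{-1}]$, where $z=x^3$, and $R$ is free of rank $9$ over $Z$.

The algebra $D=R\otimes_Z\F_u(z)$ is a central division algebra of degree $3$ over $\F_u(z)$. It is contained in the ring $L((x))$ of skew Laurent series. We write $\ord_x f$ for the lowest exponent of $x$ in a series $f$, and $\ord_z$ for the lowest exponent of $z$ in an element of $\F_u((z))$. Both are $\infty$ at zero.

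There is an embedding $\rho\colon L((x))\to \mathrm{Mat}_3(L((z)))$ given by
\[
\rho(a)=\begin{pmatrix}a&0&0\\0&\sigma(a)&0\\0&0&\sigma^2(a)\end{pmatrix}\quad(a\in L),\qquad
\rho(x)=\begin{pmatrix}0&1&0\\0&0&1\\z&0&0\end{pmatrix}.
\]
The reduced norm $\Nrd f$ and the reduced trace $\Trd f$ are the determinant and the trace of $\rho(f)$. They map $D$ into $\F_u(z)$ and $R$ into $Z$. They equal the determinant and the trace under any other splitting of $D$ over an extension of $\F_u(z)$.

Let $c\mapsto\bar c$ be the automorphism of $L(z)$ that fixes $L$ and sends $z$ to $z^{-1}$. The formula
\[
\Big(\sum_i a_ix^i\Big)^*=\sum_i x^{-i}a_i
\]
defines an involution of $R$ with $(fg)^*=g^*f^*$. It extends to $D$, and $c^*=\bar c$ for $c\in\F_u(z)$.

\begin{lemma}\label{lem:2.2}
Let $f\in D$.
\begin{itemize}
\item[{\rm(i)}] If $f=a_0+a_1x+a_2x^2+\cdots$, then $\rho(f)$ has entries in $L[[z]]$, and $\Nrd f\equiv\Nm(a_0)$ and $\Trd f\equiv\Tr(a_0)$ modulo $z$.
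\item[{\rm(ii)}] If $f\ne0$, then $\Nrd f\ne0$ and $\ord_z(\Nrd f)=\ord_x f$.
\item[{\rm(iii)}] $\Nrd f^*=\overline{\Nrd f}$ and $\Trd f^*=\overline{\Trd f}$.
\item[{\rm(iv)}] If $f\in R$ and $\Nrd f=1$, then $f\in L$.
\item[{\rm(v)}] If $\Nrd f=1$, then $\Nrd(f-1)=\Trd f-\Trd f^{-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
Modulo $z$ the matrix $\rho(x)$ is strictly upper triangular, which gives (i). Part (ii) follows from (i) and $\Nrd x=z$. For (iii), note that $\rho(f^*)=\overline{\rho(f)}^{\,T}$, as one checks for $f\in L$, for $f=x$ and for central $f$. In (iv), parts (ii) and (iii) give $\ord_x f=\ord_x f^*=0$, so the lowest and the highest exponent of $f$ are both zero. Finally, an invertible $3\times3$ matrix $A$ satisfies
\[
\det(A-I)=\det A-\det A\cdot\operatorname{tr}A^{-1}+\operatorname{tr}A-1,
\]
which gives (v).
\end{proof}

\subsection{Hermitian spaces}
A point of a Hermitian space is a subspace of dimension one. It is isotropic if the form vanishes on it. We use the following facts (see \cite[Chapter 10]{Tay92}).

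\begin{lemma}\label{lem:2.3}
A nondegenerate Hermitian space over $\F_{u^2}$ has $u+1$ isotropic points if its dimension is $2$, and $u^3+1$ if its dimension is $3$. In both cases two distinct isotropic points are never orthogonal.
\end{lemma}

\section{Unbalanced Bipartite Graphs of Large Girth}
In this section we prove Theorem~\ref{thm:1.4}. We first define an infinite graph without cycles that has the required degrees. We then divide it by a group which has few orbits and whose nonidentity elements move every vertex far.

\subsection{A graph of lattices}
Choose $b\in\F_u$ such that $z^2-bz+1$ is irreducible over $\F_u$. The minimal polynomial of an element of order $u+1$ in $\F_{u^2}^\times$ has this form. Put
\[
\pi=z-b+z^{-1},\qquad\text{so that}\quad \bar\pi=\pi\quad\text{and}\quad \ord_z\pi=-1 .
\]
Let $\mO$ be the $\pi$-adic completion of $Z$ and let $E$ be its field of fractions. Then $\mO$ is a discrete valuation ring with uniformizer $\pi$ and residue field $\F_{u^2}$. The bar map extends to $\mO$. It interchanges the two roots of $z^2-bz+1$, so it induces the nontrivial automorphism of $\F_{u^2}$ over $\F_u$.

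Put $M=L\otimes_{\F_u}\mO$ and $W=L\otimes_{\F_u}E$. Since $L\otimes_{\F_u}\F_{u^2}$ is a field, $W$ is the unramified cubic extension of $E$ and $M$ is its ring of integers. We let $\sigma$ act on the first tensor factor and the bar map on the second, so that they commute. The formula
\[
\langle v,w\rangle=\Tr(v\bar w)
\]
defines a Hermitian form on the $3$-dimensional $E$-space $W$. A lattice is a free $\mO$-submodule $\Lambda\subset W$ of rank $3$. Its dual is $\Lambda^\#=\{v\in W:\langle v,\Lambda\rangle\subseteq\mO\}$. As $W/E$ is unramified, $M^\#=M$.

\begin{lemma}\label{lem:3.1}
There is an $E$-linear action of $D$ on $W$ such that $\langle fv,w\rangle=\langle v,f^*w\rangle$ for all $f\in D$, and which induces an isomorphism $R\otimes_Z\mO\cong\End_{\mO}(M)$. In particular,
\begin{equation}\label{eq:4}
R/\pi^iR\cong\End_{\mO}(M)/\pi^i\End_{\mO}(M)\qquad(i\ge0).
\end{equation}
\end{lemma}
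\begin{proof}
The element $1+z$ is a unit of $\mO$. In an unramified extension of local fields every unit is the norm of a unit \cite[Chapter V, \S2]{Ser79}, so $1+z=\Nm(\eta)$ for some $\eta\in M^\times$. Put $\xi=\eta/\bar\eta$. Then $\xi\bar\xi=1$ and $\Nm(\xi)=(1+z)/(1+z^{-1})=z$.

Let $a\in L$ act by multiplication, and let $x$ act by $v\mapsto\xi\sigma(v)$. The relations $xa=\sigma(a)x$ and $x^3=z$ hold, so this defines an action of $D$ under which $R$ preserves $M$. Each $a\in L$ is self-adjoint, and $x$ is an isometry because $\xi\bar\xi=1$. Hence the adjoint of $f$ is $f^*$.

The image of $R\otimes_Z\mO$ in $\End_{\mO}(M)$ contains the multiplications by all elements of $M$, and therefore also $\sigma$. Modulo $\pi$ these generate all $\F_{u^2}$-linear endomorphisms of $\F_{u^6}$. By Nakayama's lemma the map is onto. Both sides are free of rank $9$ over $\mO$, so it is an isomorphism.
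\end{proof}

\noindent\fbox{\begin{minipage}{0.96\textwidth}
The bipartite graph $\mT$ is defined as follows.
\begin{itemize}
\item[(i)] Its left vertices are the lattices $\Lambda$ with $\Lambda^\#=\Lambda$.
\item[(ii)] Its right vertices are the lattices $\Delta$ with $\Delta\subset\Delta^\#$ and $\Delta^\#/\Delta\cong(\mO/\pi\mO)^2$.
\item[(iii)] The vertices $\Lambda$ and $\Delta$ are adjacent when $\Delta\subset\Lambda$.
\end{itemize}
\end{minipage}}
\medskip

For an edge we have $\Delta\subset\Lambda\subset\Delta^\#$, and by duality both quotients have length one. The graph $\mT$ is the Bruhat--Tits tree of the unitary group of $W$ \cite{Tits79}. We verify the two properties that we need.

\begin{lemma}\label{lem:3.2}
The left vertices of $\mT$ have degree $u^3+1$, and the right vertices have degree $u+1$. The graph $\mT$ has no cycles.
\end{lemma}
\begin{proof}
Let $\Lambda$ be a left vertex. Then $\Lambda/\pi\Lambda$ is a nondegenerate Hermitian space of dimension $3$. The sublattices of colength one correspond to its points: the point spanned by $v\in\Lambda\setminus\pi\Lambda$ gives
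\[
\Delta=\{w\in\Lambda:\langle w,v\rangle\in\pi\mO\},\qquad \Delta^\#=\Lambda+\mO\pi^{-1}v .
\]
We recover the point as $\pi\Delta^\#/\pi\Lambda$. The lattice $\Delta$ is a right vertex if and only if $\pi\Delta^\#\subseteq\Delta$. This means $v\in\Delta$, that is, the point is isotropic. By Lemma~\ref{lem:2.3}, $\Lambda$ has $u^3+1$ neighbors.

Let $\Delta$ be a right vertex. The form $\pi\langle\cdot,\cdot\rangle$ modulo $\pi$ makes $\Delta^\#/\Delta$ a nondegenerate Hermitian space of dimension $2$. A lattice $\Lambda$ between $\Delta$ and $\Delta^\#$ is self-dual if and only if $\Lambda/\Delta$ is an isotropic point. So $\Delta$ has $u+1$ neighbors.

Now let $\Lambda_0,\Delta_1,\Lambda_1,\dots,\Delta_\ell,\Lambda_\ell$ be a walk without backtracking, with $\ell\ge1$. Note that $\Lambda_{i-1}\cap\Lambda_i=\Delta_i$. Choose $w\in\Lambda_0\setminus\Delta_1$. We claim that
\begin{equation}\label{eq:5}
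\pi^{i-1}w\in\Lambda_{i-1}\setminus\Delta_i\qquad(1\le i\le\ell).
\end{equation}
Suppose that this holds for some $i<\ell$. Then $\pi^{i-1}w\in\Delta_i^\#\setminus\Lambda_i$. So $\pi^iw$ lies in $\Lambda_i$ and spans the isotropic point of $\Lambda_i/\pi\Lambda_i$ attached to $\Delta_i$. The point attached to $\Delta_{i+1}$ is a different isotropic point, and by Lemma~\ref{lem:2.3} the two are not orthogonal. Hence $\pi^iw\notin\Delta_{i+1}$, which proves \eqref{eq:5}. Taking $i=\ell$ gives $\pi^{\ell-1}w\in\Lambda_0\setminus\Lambda_\ell$. Thus $\Lambda_0\ne\Lambda_\ell$, and $\mT$ has no cycles.
\end{proof}

\subsection{The unitary group and its congruence subgroups}
Put
\[
\Gamma=\{\gamma\in R[1/\pi]:\ \gamma^*\gamma=1,\ \Nrd\gamma=1\}.
\]
This is a group. By Lemma~\ref{lem:3.1} it acts on $W$ by isometries, and hence on $\mT$, preserving each side.

\begin{lemma}\label{lem:3.3}
The group $\Gamma$ is transitive on the left vertices of $\mT$.
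\end{lemma}
\begin{proof}
We first consider a lattice $\Lambda'$ with $\pi^iM\subseteq\Lambda'\subseteq M$. The set $I=\{f\in R:fM\subseteq\Lambda'\}$ is a right ideal containing $\pi^i$. Write $I=gR$. Choose $\varphi\in\End_{\mO}(M)$ with $\varphi M=\Lambda'$. By \eqref{eq:4} there is $f\in R$ congruent to $\varphi$ modulo $\pi^i$. Then $f\in I$, and
\[
\Lambda'=\varphi M\subseteq fM+\pi^iM\subseteq gM\subseteq\Lambda' .
\]
So $\Lambda'=gM$. Since $\pi^i\in gR$, the element $\Nrd g$ divides $\pi^{3i}$ in $Z$.

Now let $\Lambda$ be a left vertex. Apply the above to a multiple of $\Lambda$ by a power of $\pi$. We obtain $\Lambda=\gamma M$, where $\gamma\in R[1/\pi]$ and $\Nrd\gamma$ is a unit of $Z$ times $\pi^j$ for some $j\in\mathbb Z$. After multiplying $\gamma$ on the right by a monomial of $R$, we may assume that $\gamma=1+a_1x+a_2x^2+\cdots$. By Lemma~\ref{lem:2.2}(i) we then have $\Nrd\gamma=(z\pi)^j$.

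Put $h=\gamma^*\gamma\in R[1/\pi]$. Since $\Lambda^\#=(\gamma^*)^{-1}M$ and $\Lambda^\#=\Lambda$, we have $hM=M$. By \eqref{eq:4} this forces $h\in R$. It also shows that $\Nrd h=\pi^{2j}$ is a unit of $\mO$, so $j=0$. Thus $\Nrd\gamma=\Nrd h=1$. By Lemma~\ref{lem:2.2}(iv), $h$ is an element of $L$ of norm one.

The elements of $L$ of norm one form a group of odd order $u^2+u+1$. Hence $h=\beta^2$ for some $\beta\in L$ with $\Nm(\beta)=1$. As $\beta^*=\beta$, the element $\gamma\beta^{-1}$ lies in $\Gamma$. It maps $M$ to $\Lambda$.
\end{proof}

By Lemma~\ref{lem:2.2}(ii), every $\gamma\in\Gamma$ has $\ord_x\gamma=0$. For $t\ge1$ put
\[
\Gamma_t=\{\gamma\in\Gamma:\ \ord_x(\gamma-1)\ge t\}.
\]
This is the kernel of the reduction of $\Gamma\subset L[[x]]^\times$ modulo $x^t$.

\begin{lemma}\label{lem:3.4}
We have $[\Gamma:\Gamma_t]\le(u^2+u+1)u^{e(t)-1}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:2.2}(i), the constant term embeds $\Gamma/\Gamma_1$ in the group of elements of $L$ of norm one. For $j\ge1$, the coefficient of $x^j$ embeds $\Gamma_j/\Gamma_{j+1}$ in the additive group of $L$, which has order $u^3$.

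Suppose that $j=3i$. Write $\gamma\in\Gamma_j$ as $\gamma=1+z^if$ with $f=a_0+a_1x+\cdots$. Then
\[
1=\Nrd\gamma\equiv1+z^i\Tr(a_0)\pmod{z^{i+1}},
\]
so $\Tr(a_0)=0$. Hence $[\Gamma_j:\Gamma_{j+1}]\le u^2$ when $3\mid j$. Multiplying these bounds gives
\[
[\Gamma:\Gamma_t]\le(u^2+u+1)\,u^{3(t-1)-\lfloor(t-1)/3\rfloor},
\]
and the last exponent is $e(t)-1$ by \eqref{eq:2}.
\end{proof}

\subsection{The girth of the quotient}
The next lemma is the determinant estimate mentioned in the introduction.

\begin{lemma}\label{lem:3.5}
Let $\delta\in\Gamma_t$ with $\delta\ne1$, and let $\Lambda$ be a left vertex of $\mT$. If there is a walk of length $2\ell\ge0$ from $\Lambda$ to $\delta\Lambda$, then $\ell\ge t+1$.
\end{lemma}
\begin{proof}
If two left vertices $\Lambda'$ and $\Lambda''$ have a common neighbor $\Delta$, then $\pi\Lambda''\subseteq\Delta\subseteq\Lambda'$. Following the walk, we get $\pi^\ell\delta\Lambda\subseteq\Lambda$. So the trace $p=\pi^\ell\Trd\delta$ of the map $\pi^\ell\delta$ lies in $\mO$. It also lies in $Z[1/\pi]$, and therefore $p\in Z$.

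We have $\delta^{-1}=\delta^*$ and $\bar\pi=\pi$. Parts (iii) and (v) of Lemma~\ref{lem:2.2} give
\begin{equation}\label{eq:6}
\pi^\ell\Nrd(\delta-1)=p-\bar p .
\end{equation}
By Lemma~\ref{lem:2.2}(ii), the left side of \eqref{eq:6} is nonzero and its order in $z$ is at least $t-\ell$. The right side is a linear combination of the Laurent polynomials $z^i-z^{-i}$ with $i\ge1$. Being nonzero, it has order at most $-1$. Hence $t-\ell\le-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1.4}]
By Lemma~\ref{lem:3.5}, no $\delta\ne1$ in $\Gamma_t$ fixes a left vertex. Nor does it fix a right vertex, since a neighbor $\Lambda$ of that vertex would be joined to $\delta\Lambda$ by a walk of length $2$. So $\Gamma_t$ acts freely on $\mT$, and $\mT$ is a covering of the quotient multigraph $G=\Gamma_t\backslash\mT$. In particular $G$ has the degrees given by Lemma~\ref{lem:3.2}. By Lemmas~\ref{lem:3.3} and~\ref{lem:3.4}, it has at most $(u^2+u+1)u^{e(t)-1}$ left vertices.

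Consider a cycle of length $2\ell$ in $G$, where a pair of parallel edges counts as a cycle of length $2$. It lifts to a walk without backtracking in $\mT$ from a left vertex $\Lambda$ to $\delta\Lambda$, for some $\delta\in\Gamma_t$. Since $\mT$ has no cycles, $\delta\ne1$. Lemma~\ref{lem:3.5} gives $\ell\ge t+1$. Thus $G$ is simple and has girth at least $2t+2$.
\end{proof}

\section{Lower Bounds for Locally Repairable Codes}
\subsection{Cutting the graph down}
The right vertices in Theorem~\ref{thm:1.4} have many more than $r+1$ neighbors when $u$ is large. So we can discard most of the left vertices and still put almost all of the remaining edges into recovery sets. This reduces the required alphabet size by a factor of about $u/r$.

\begin{lemma}\label{lem:4.1}
Let $G$ be a simple bipartite graph of girth at least $g$, with $N\ge1$ left vertices, all of degree $\alpha$, and with all right vertices of degree $\beta$. Suppose that $\beta\ge4r$ and $q\ge4rN/\beta$. Then there are subsets $A_1,\dots,A_m$ of $\F_q$, each of size $r+1$, such that
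\[
m(r+1)\ge\frac{\alpha q}{2}
\]
and their incidence graph has no cycle of length less than $g$.
\end{lemma}
\begin{proof}
Let $G'$ be the disjoint union of $\lceil q/N\rceil$ copies of $G$. It has between $q$ and $q+N$ left vertices, and hence at most $\alpha(q+N)/\beta$ right vertices. Keep any $q$ left vertices and label them by the elements of $\F_q$. They lie on $\alpha q$ edges.

For each right vertex, divide its kept neighbors into disjoint sets of size $r+1$ and a remainder of size at most $r$. Let $A_1,\dots,A_m$ be all the sets of size $r+1$ obtained in this way. Then
\[
m(r+1)\ge\alpha q-\frac{r\alpha(q+N)}{\beta}\ge\alpha q-\frac{\alpha q}{4}-\frac{\alpha q}{4}=\frac{\alpha q}{2}.
\]
Sending each $A_i$ to the right vertex that it came from maps the incidence graph to $G'$, and this map is injective on edges. A cycle is therefore mapped to a closed walk of the same length without repeated edges. Such a walk contains a cycle of $G'$, so its length is at least $g$.
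\end{proof}

\subsection{The codes}
\begin{proof}[Proof of Theorem~\ref{thm:1.3}]
(i) Let $u$ be the largest power of $2$ with $u\le(q/8r)^{1/e}$. Since $q\ge(8r)^{e+1}$, we have
\[
u>\frac12\left(\frac{q}{8r}\right)^{1/e}\ge4r .
\]
Let $G$ be the graph of Theorem~\ref{thm:1.4} for $u$ and $t$. Its girth is at least $2t+2\ge d$. Its number $N$ of left vertices satisfies $N\le2(u+1)u^e$, so
\[
\frac{4rN}{u+1}\le8ru^e\le q .
\]
Lemma~\ref{lem:4.1} applies with $\alpha=u^3+1$ and $\beta=u+1$. It gives sets $A_1,\dots,A_m$ with
\[
m(r+1)\ge\frac{qu^3}{2}\ge n_1(q,d,r).
\]

Let $n$ be admissible with $2(r+1)\le n\le n_1(q,d,r)$. Write $n=m'(r+1)-j$ with $0\le j\le r+1-d$. Then $2\le m'\le m$. Keep only $A_1,\dots,A_{m'}$, and delete $j$ elements from $A_{m'}$. This creates no cycles. Let $\mC$ be the code defined by \eqref{eq:3} for these sets. It has length $n$, and the first $m'$ equations show that it has locality $r$ with disjoint recovery sets. Counting equations shows that its dimension $k$ satisfies
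\[
k\ge k':=n-m'-(d-2)=m'r-(j+d-2).
\]
Since $0\le j+d-2\le r-1$, we have $\lceil k'/r\rceil=m'$. By Lemma~\ref{lem:2.1} and \eqref{eq:1}, the minimum distance $d(\mC)$ satisfies
\[
d\le d(\mC)\le n-k-\left\lceil\frac kr\right\rceil+2\le n-k'-m'+2=d .
\]
So equality holds throughout, and $\mC$ is Singleton-optimal with minimum distance $d$.

(ii) Note that $n_0(d,r)\ge r-1+(d-2)r\ge2(r+1)$. So by (i) a code exists for every admissible $n$ in the given range.

Conversely, consider a Singleton-optimal $[n,k,d;r]$-locally repairable code with $n\ge n_0(d,r)$. We have $k>r$, since otherwise $n=k+d-1\le2r$. Let $k\equiv-s\pmod r$ with $0\le s\le r-1$. Proposition~\ref{prop:1.1} shows that $s\ge d-2$. Equality in \eqref{eq:1} gives
\[
n=(r+1)\left\lceil\frac kr\right\rceil-(s-d+2),
\]
and $0\le s-d+2\le r+1-d$. Hence $n$ is admissible.

(iii) Apply (i) to the largest multiple of $r+1$ that does not exceed $n_1(q,d,r)$. Finally, $3e\le8t-3\le4d-7$ by \eqref{eq:2}, which gives $3/e\ge9/(4d-7)$.
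\end{proof}

\begin{rmk}\label{rmk:polygons}
For small $d$, generalized polygons are better inputs to Lemma~\ref{lem:4.1} than the graphs of Theorem~\ref{thm:1.4}; compare \cite{Par26}. The generalized hexagon of order $(u,u^3)$ has girth $12$, degrees $\alpha=u^3+1$ and $\beta=u+1$, and $N=\Theta(u^9)$ points. The generalized octagon of order $(u,u^2)$, where $u$ is an odd power of $2$, has girth $16$, degrees $\alpha=u^2+1$ and $\beta=u+1$, and $N=\Theta(u^{10})$ points. For fixed $r\ge d-1$, the proof above then gives length $\Omega(q^{11/8})$ for $d=11,12$ and $\Omega(q^{11/9})$ for $13\le d\le16$. Together with \cite{XY18,HTT24} and Theorem~\ref{thm:1.3}, this shows that the exponent in Proposition~\ref{prop:1.2} is not optimal for any $d\ge7$.
\end{rmk}

\begin{rmk}
The field structure of $\F_q$ plays no role in Lemma~\ref{lem:4.1}. So for fixed $t\ge2$ and $r\ge2$, and every large integer $v$, the same argument gives an $(r+1)$-uniform hypergraph on $v$ vertices with $\Omega(v^{1+3/e(t)})$ edges and no Berge cycle of length at most $t$.
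\end{rmk}

\end{document}
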